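# Second-Order Induction: Exact Complexity and Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent predicts by similarity-weighted averages of past cases, with similarity exponential in a weighted squared distance, and chooses the weights by leave-one-out cross-validation. We show that deciding whether she can reach a given error is complete for ∃ℝ, the class of the existential theory of the reals, even when the data are binary and variables are free. This problem was previously classified as NP-complete, but it belongs to NP only if NP = ∃ℝ. Unconditionally, the rational weights that reach the target may need exponentially many digits. With three outcome values, approximating the lowest error within any factor is ∃ℝ-hard. By contrast, allowing an additive error ε, for outcomes in [0,1], places the problem in NP. With n cases and m variables it can then be solved in time $(n/\varepsilon)^{O(m)}$, up to a polynomial factor. For integer predictors and inverse-polynomial ε, the order of this exponent is optimal under the Exponential Time Hypothesis.

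Keywords: Empirical Similarity, Cross-Validation, Existential Theory of the Reals.

## 1 Introduction

How hard is it to learn what makes two cases alike? And if one agent has found a good answer, can she convince another? Argenziano and Gilboa (2018, 2019) study agents who forecast by averaging past outcomes, with more weight on more similar cases. These agents also learn the similarity function, by checking how well each candidate predicts every past case from the remaining ones. This is *second-order induction*, and a function that does best is an *empirical similarity*.

Their complexity theorems state that finding an empirical similarity is NP-complete, both when each variable is simply used or ignored and when variables receive continuous weights. Such a statement has two halves. Good weights are hard to find, and a claim that good weights exist has a short proof that anyone can check.

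We show that, for continuous weights, the first half understates the difficulty and the second fails unless two complexity classes coincide. The relevant class is ∃ℝ, whose complete problem is the solvability of polynomial equations and inequalities in real unknowns. It contains NP and is widely believed to be larger. Our conclusions are as follows.

(i) Deciding whether some weights reach a target is ∃ℝ-complete. This holds with binary predictors and outcomes, with or without a cost per variable (Theorem 1).

(ii) On some binary databases, all rational weights that reach the target have exponentially many digits (Proposition 1).

(iii) With binary predictors, three outcome values and no cost per variable, approximating the lowest error within any factor is ∃ℝ-hard (Theorem 2).

(iv) With outcomes in [0,1] and an additive tolerance ε, short proofs do exist, and time $(n/\varepsilon)^{O(m)}$ suffices up to a polynomial factor (Proposition 2). For integer predictors and ε of order $n^{-3}$, the exponent cannot be reduced to $o(m)$ under the Exponential Time Hypothesis (Theorem 3).

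To see what is at stake, consider two analysts who share a database of yes/no attributes. If they only debate which attributes matter, either can prove that a certain fit is attainable by listing her attributes. Suppose instead that they debate how much each attribute matters. One of them may now be right that the fit is attainable and yet be unable to write down any weights that attain it. If they agree to ignore small additive differences in fit, a short list of numbers is again enough.

The next subsection reviews earlier work. Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

### 1.1 Related Literature

The predictor is the kernel estimator of Nadaraya (1964) and Watson (1964). Gilboa, Lieberman, and Schmeidler (2006) introduced empirical similarity. The closest result to ours is Theorem 2 of Argenziano and Gilboa (2018), hereafter AG, whose numbering we follow. AG prove NP-hardness by a reduction from SET-COVER that relies on a fixed cost per variable, as do the related results on regression of Aragones et al. (2005) and Eilat (2007). That reduction is unaffected by our results, and we borrow its device of entering observations twice. AG's argument for membership in NP counts the steps needed to evaluate a given weight vector, but does not bound the length of that vector. Proposition 1 shows that there is no polynomial bound.

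For the class ∃ℝ, see Schaefer and Štefankovič (2017) and the survey by Schaefer, Cardinal, and Miltzow (2024). It lies within PSPACE (Canny, 1988), and recent preprints place it in the counting hierarchy (Meiburg, 2026; OpenAI, 2026). Our reductions start from complete problems due to Mnëv (1988) and Shor (1991), and to Abrahamsen, Adamaszek, and Miltzow (2022). Forcing long solutions by repeated squaring is a standard idea, used by Goodman, Pollack, and Sturmfels (1989).

Training neural networks is ∃ℝ-complete (Abrahamsen, Kleist, and Miltzow, 2021; Bertschinger et al., 2023). With sigmoid activations, Hankala et al. (2023) obtain completeness for the extension of ∃ℝ by the exponential function. Our model also contains exponentials, but we show that it stays within ∃ℝ. Froese, Hertrich, and Niedermeier (2022) prove lower bounds in terms of the dimension for ReLU networks, in the spirit of Theorem 3. Sharma (2026) proves hardness results for tuning other procedures, including the Lasso. None of these reductions addresses leave-one-out kernel prediction, where every observation added to encode a constraint must itself be predicted, and also influences the other predictions. We know of no earlier ∃ℝ-hardness result for this problem.

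## 2 The Model

### 2.1 Case-Based Beliefs

We use AG's continuous model. A database $B=\{(x_i,y_i)\}_{i\le n}$, with $n\ge2$, consists of predictors $x_i\in\mathbb Q^m$ and outcomes $y_i\in\mathbb Q$. Weights $w\in[0,\infty]^m$ define the similarity

$$s_w(x,x')=\exp\Big(-\sum_{j\le m}w^j(x^j-x'^j)^2\Big),$$

where $\infty\cdot0=0$. The leave-one-out prediction for case $i$ is

$$\bar y_i=\frac{\sum_{k\ne i}s_w(x_i,x_k)\,y_k}{\sum_{k\ne i}s_w(x_i,x_k)}.$$

If the denominator vanishes, $\bar y_i$ is a fixed rational default $y_0$. Unless stated otherwise, the results hold for every choice of $y_0$.

### 2.2 Empirical Similarity

Let $SSE(w)=\sum_i(\bar y_i-y_i)^2$ and $MSE(w)=SSE(w)/n$. Given a cost $c\ge0$ per variable, the agent's criterion is

$$AMSE(w,c)=MSE(w)+c\,|J(w)|,\qquad J(w)=\{j\mid w^j>0\}.$$

Its infimum need not be attained. A vector is *ε-optimal* if its $AMSE$ is within ε of the infimum. We call $w$ *rational* if each coordinate is rational or ∞. All input numbers are written in binary.

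**Problem 1** CONTINUOUS-EMPIRICAL-SIMILARITY: Given $B$ and rational $c,R\ge0$, is there a rational $w$ with $AMSE(w,c)\le R$?

This is AG's Problem 2. A database is *binary* if all predictors and outcomes are in $\{0,1\}$.

### 2.3 The Class ∃ℝ

An *existential sentence* asserts that some real numbers satisfy a Boolean combination of polynomial equations and inequalities with integer coefficients. A problem is in ∃ℝ if it has a polynomial-time many-one reduction to deciding such sentences. Hardness and completeness refer to the same reductions. It is known that NP ⊆ ∃ℝ, and it is open whether equality holds.

## 3 Complexity

### 3.1 Reaching a Target

Our main result is the following.

**Theorem 1** *CONTINUOUS-EMPIRICAL-SIMILARITY is ∃ℝ-complete. It remains so when restricted to binary databases with $c=0$, and when restricted to binary databases with $c=1/(4mn)$. These statements also hold if the weights may be arbitrary elements of $[0,\infty]$.*

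Hence the problem is NP-complete if and only if NP = ∃ℝ. Moreover, its difficulty does not come from the cost of variables.

To see where polynomials enter, put $u_j=e^{-w^j}\in[0,1]$. The similarity of two binary vectors is the product of the $u_j$ over the coordinates in which they differ.

**Example 1** Consider the following database.

| $i$ | $x_i^1$ | $x_i^2$ | $x_i^3$ | $x_i^4$ | $y_i$ |
|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 | 0 |
| 2 | 1 | 1 | 0 | 0 | 1 |
| 3 | 0 | 0 | 1 | 1 | 0 |

For finite weights, $\bar y_1=u_1u_2/(u_1u_2+u_3u_4)$. A second group of cases, with the outcomes of cases 2 and 3 exchanged, would give the prediction $1-\bar y_1$. If the groups do not interact, the two squared errors sum to at least 1/2, with equality exactly when $u_1u_2=u_3u_4$.

The proof has to overcome two obstacles. First, the agent controls the weights that keep different groups apart, and she might profit from letting them interact. We add cases that make such interaction useless to her. Second, the auxiliary cases contribute errors that can be made small but not zero. We therefore encode strict inequalities, and reward the agent for the margin by which she satisfies them.

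Membership in ∃ℝ also needs an argument, because Problem 1 asks for rational weights. The transcendence of $e$ implies that if rational weights meet the target with equality, then weights in $\{0,\infty\}$ do at least as well.

### 3.2 Precision

The next result needs no assumption on complexity classes.

**Proposition 1** *There is a constant $\alpha>0$ for which the following holds. For infinitely many $n$ there are a binary database with $n$ cases and at most $n$ variables, and a target $R\in(0,1)$ with denominator $2n$, such that:*

*(i) some rational $w$ satisfies $MSE(w)\le R$;*

*(ii) every such $w$ has a finite coordinate whose denominator has at least $2^{\alpha n}$ binary digits.*

### 3.3 Relative Error

Let $\mu(B)=\inf_w MSE(w)$. An agent might be content to learn this number up to a constant factor. This does not make her task easier.

**Theorem 2** *Deciding whether $\mu(B)=0$ is ∃ℝ-hard for databases with predictors in $\{0,1\}$ and outcomes in $\{0,\frac12,1\}$. Consequently, for any factor $\rho\ge1$, which may depend on $B$, it is ∃ℝ-hard to compute a number between $\mu(B)$ and $\rho\,\mu(B)$.*

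### 3.4 Additive Error

An additive tolerance changes the answer, even when it is exponentially small.

**Problem 2** TOLERANT-SIMILARITY: Given $B$ and rational $c,R\ge0$ and $\varepsilon\in(0,1)$, accept if $\inf_w AMSE(w,c)\le R$, and reject if $\inf_w AMSE(w,c)>R+\varepsilon$. Either answer is allowed in between.

**Proposition 2** *Suppose that the outcomes and $y_0$ lie in $[0,1]$.*

*(i) Some rational ε-optimal vector has length polynomial in the length of $(B,c,\varepsilon)$, and TOLERANT-SIMILARITY is in NP as a promise problem.*

*(ii) An ε-optimal vector can be found, and TOLERANT-SIMILARITY can be solved, in time $(n/\varepsilon)^{O(m)}$ times a polynomial in the input length.*

When variables are simply used or ignored, exhaustive search takes $2^m$ evaluations. Part (ii) instead raises the number of *cases* to a power proportional to $m$. The last result shows that this is unavoidable under the Exponential Time Hypothesis (ETH), which says that 3-SAT has no algorithm subexponential in its number of variables.

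**Theorem 3** *Consider databases with predictors in $\{0,1,\dots,n\}$ and binary outcomes. Distinguishing $\mu(B)=0$ from $\mu(B)\ge n^{-3}$ is NP-hard, and it is W[1]-hard with parameter $m$. Under ETH it cannot be done in time $f(m)\,n^{o(m)}$ for any computable $f$.*

Taking $c=R=0$ and $\varepsilon=1/(2n^3)$, we conclude that the tolerant problem, with outcomes and default in $[0,1]$, is NP-complete as a promise problem. This is the form in which AG's classification is valid.

## 4 Discussion

### 4.1 Robustness of the Results

On binary predictors, the hardness proofs use only that similarity is a product of one factor $u_j\in[0,1]$ for each mismatch. They therefore apply to the multiplicative rule of Medin and Schaffer (1978) as well. The proof of Theorem 1 does use the quadratic loss, and we make no claim for other losses. We also leave open the complexity of Problem 1 for a fixed number of variables, where Proposition 2 settles only the tolerant version with inverse-polynomial ε.

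### 4.2 Agreement

Our results concern worst cases, and they identify two separate obstacles to agreement. The first is verification. Unless NP = ∃ℝ, no format for short, efficiently checkable proofs covers all true claims that a fit is attainable. Proposition 2 shows that this obstacle concerns only extremely fine differences in fit. The second obstacle is search. By Theorem 3, it persists at tolerances of order $n^{-3}$, and with continuous weights a small number of variables offers less protection against it than in AG's binary model.

## 5 Appendix A: Proofs

Replacing every $y_i$ by $1-y_i$ and $y_0$ by $1-y_0$ leaves all squared errors unchanged. In the constructions below we may therefore assume that $y_0\ge1/2$.

**A construction.** Let $V$ be a finite set of variables. A *form* is a sum of monomials $u^A=\prod_{j\in A}u_j$, with $\emptyset\ne A\subseteq V$, listed term by term. Terms may repeat, and the empty sum $0$ is allowed. Two forms are *disjoint* if they share no monomial. A *test* is a triple $(F,G,y)$, where $F$ and $G$ are disjoint forms, not both empty, and $y\in\{0,\frac12\}$.

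Given a list of tests, possibly with repetitions, we build a database. Its variables are those of $V$, one new variable $b_\tau$ for each entry $\tau$ of the list, and one more variable $h$. We identify a binary vector with the set of its nonzero coordinates. The cases are:

- for each $\tau=(F,G,y)$, one *probe* $(\{b_\tau\},y)$;
- the *anchors* of $\tau$: two copies of $(\{b_\tau\}\cup A,1)$ for each term $u^A$ of $F$, and two copies of $(\{b_\tau\}\cup A,0)$ for each term $u^A$ of $G$;
- the *guards*: two copies of $(\{h\},0)$, and two copies of $(\{h,j\},1)$ for each variable $j\ne h$;
- the *decoys*: $3n'$ copies of $(\emptyset,1)$, where $n'$ is the number of cases listed so far.

Cases with different outcomes have different predictor vectors, and every case other than a probe has an identical twin. Throughout, $u_j=e^{-w^j}$.

**Lemma 1**

*(a) For every $w$, the prediction for the probe of $(F,G,y)$ is at least $\min\{\frac34,\frac{F(u)}{F(u)+G(u)}\}$ if $F(u)+G(u)>0$, and at least $\frac12$ otherwise.*

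*(b) If some weight is zero, the cases other than probes contribute at least $1$ to the $SSE$.*

*(c) Suppose that $0<u_j\le\delta\le1$ for $j\in V$, and that $u_j=0$ for $j\notin V$. Then the probe of $(F,G,y)$ has prediction $\frac{F(u)}{F(u)+G(u)}$, and every case other than a probe has absolute error at most $n\delta$.*

**Proof.** (a) The anchors of $\tau$ have total similarity $2(F(u)+G(u))$ to its probe, of which $2F(u)$ belongs to outcome 1. Consider all the remaining cases. Those with outcome below 1 number at most $n'$. None of them contains $b_\tau$, so each has similarity at most $u_{b_\tau}$ to the probe. The decoys have total similarity $3n'u_{b_\tau}$. Hence, if the remaining cases have positive total similarity, their weighted average outcome is at least $3/4$. The prediction is a convex combination of the averages of those groups that have positive total similarity. If neither does, it is $y_0\ge1/2$. This proves (a).

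(b) Let $w^j=0$. There are two disjoint pairs of cases $(i,k)$, none of them probes, such that $y_i=0$, $y_k=1$, and $x_i,x_k$ differ only in coordinate $j$. These are pairs of guards if $j\ne h$, and pairs of a guard and a decoy if $j=h$.

In such a pair, the two cases have similarity 1 to each other and equal similarities to every other case. Let $S$ be the total similarity of the other $n-2$ cases to either of them, and let $Y$ be the corresponding weighted sum of outcomes. Then $\bar y_i=(Y+1)/(S+1)$ and $\bar y_k=Y/(S+1)$. Thus $\bar y_i+(1-\bar y_k)\ge1$, and the two squared errors sum to at least $1/2$.

(c) Every case other than the probe of $\tau$ and its anchors differs from that probe in $b_\tau$ or in $h$, and so has similarity zero to it. This gives the first claim. A case that is not a probe has similarity 1 to its twin, and similarity at most δ to any case with a different outcome. This gives the second. □

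A *strict system* consists of inequalities $P_t>Q_t$, for $t\le T$, in a set of variables $V_0$. Here $P_t$ and $Q_t$ are nonempty disjoint forms, all of whose monomials have the same degree $d_t$. A *solution* is a strictly positive vector satisfying all the inequalities.

**Lemma 2** *From a strict system one can construct, in polynomial time, a binary database whose variables include $V_0$, and an integer $N<n$, with the following properties. Let $0\le c<1/(2mn)$ and $R=N/(2n)+cm$.*

*(i) If the system has a solution, then $AMSE(w,c)<R$ for some rational $w\in(0,\infty)^m$.*

*(ii) If $w\in[0,\infty]^m$ and $AMSE(w,c)\le R$, then $(e^{-w^j})_{j\in V_0}$ is a solution.*

*Moreover, $m\le n$. If the forms have boundedly many terms, then $n=O(T+|V_0|)$.*

**Proof.** Let $V$ consist of $V_0$ and new variables $a_1,a_2,z_1,z_2,g$, and $\sigma_{t\ell}$ for $t\le T$ and $\ell\in\{1,2\}$. We use the name of a new variable also for its value $u_j$. Apply the construction to the following tests.

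- *Equation pairs.* For each $t$ and $\ell$, take 18 copies of the pair of tests $(F,G,0)$ and $(G,F,0)$, where
$$F=a_\ell P_t,\qquad G=(a_\ell+z_\ell)Q_t+\sigma_{t\ell}.$$
- *The reward pair.* Take one copy each of $(a_1a_2,\;g+z_1z_2,\;0)$ and $(g,\;a_1a_2+z_1z_2,\;0)$.
- *Positivity tests.* For each $j\in V$, take three copies of $(0,u_j,0)$.

The database is binary. Let $N=36T+1$ be the number of pairs. The size bounds follow by counting. The *loss* of a test or a pair is the sum of the squared errors of its probes.

*Proof of (i).* Let $v$ be a solution. Choose $\theta>0$ such that $P_t(v)>(1+\theta)Q_t(v)$ for all $t$. For small $\delta>0$, set $u_j=\delta v_j$ for $j\in V_0$, set $u_j=0$ for $j\notin V$, and let

$$a_\ell=\delta,\qquad z_\ell=\theta\delta,\qquad g=\delta^2,\qquad \sigma_{t\ell}=\delta^{d_t+1}\big(P_t(v)-(1+\theta)Q_t(v)\big).$$

All the values on $V$ are positive and $O(\delta)$, so Lemma 1(c) applies. Every equation pair has $F=G$, and hence loss $1/2$. The positivity tests have loss 0. Both probes of the reward pair have prediction $1/(2+\theta^2)$. Therefore, as $\delta\to0$,

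$$SSE\to\frac{N-1}{2}+\frac{2}{(2+\theta^2)^2}<\frac N2.$$

Fix δ such that $SSE<N/2$. At this $u$ every prediction has a positive denominator, so the $SSE$ is continuous in $u$ nearby. We can thus move to a point of $(0,1)^m$ whose weights are rational, keeping $SSE<N/2$. At that point $AMSE<R$.

*Proof of (ii).* Let $w$ be arbitrary, and consider an equation pair. If $F+G=0$ at $u$, its loss is at least $1/2$ by Lemma 1(a). Otherwise put $r=|F-G|/(F+G)$. The two ratios in Lemma 1(a) are then $(1\pm r)/2$. If $r\le1/2$, the loss is at least $(1+r^2)/2$. If $r>1/2$, one prediction is at least $3/4$, and the loss is at least $9/16$. So the loss is at least

$$\frac12+\min\Big\{\frac{r^2}{2},\frac1{16}\Big\}.\tag{1}$$

In particular, the equation pairs always contribute at least $(N-1)/2$.

Now assume that $AMSE(w,c)\le R$. If some weight were zero, Lemma 1(b) would give $MSE\ge(N+1)/(2n)>R$. Hence $|J(w)|=m$, and

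$$SSE\le N/2.\tag{2}$$

If $u_j=0$ for some $j\in V$, its three positivity tests would contribute at least $3/4$ by Lemma 1(a), contradicting (2). Thus $u_j>0$ for all $j\in V$.

Put

$$\zeta=\frac{z_1z_2}{a_1a_2+g+z_1z_2}.$$

The two ratios that Lemma 1(a) assigns to the reward pair sum to $1-\zeta$. If one exceeds $3/4$, the loss of the pair is at least $9/16$. Otherwise it is at least $(1-\zeta)^2/2\ge\frac12-\zeta$. Being nonnegative, the loss is always at least $\frac12-\min\{\zeta,\frac12\}$. Combining this with (1) and (2), every equation pair satisfies

$$18\min\Big\{\frac{r^2}{2},\frac1{16}\Big\}\le\min\Big\{\zeta,\frac12\Big\}.$$

Since $18/16>1/2$, it follows that $9r^2\le\min\{\zeta,\frac12\}$.

Choose $\ell$ to maximize $z_\ell/a_\ell$, and call the maximum θ. Then $\zeta<\theta^2$, so that $r<\theta/3$ and $r<1/4$. For this $\ell$ and any $t$ we have

$$G>a_\ell(1+\theta)Q_t(u)\qquad\text{and}\qquad \frac FG\ge\frac{1-r}{1+r}.$$

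Therefore

$$\frac{P_t(u)}{Q_t(u)}>(1+\theta)\,\frac{1-r}{1+r}\ge1,$$

where the last inequality holds because $\theta(1-r)\ge\frac94r\ge2r$. □

**Proof of Theorem 1:**

*Hardness.* The following problem, simple order type realizability, is ∃ℝ-complete (Mnëv, 1988; Shor, 1991; see Matoušek, 2014, Section 4). Given a sign $+$ or $-$ for each triple $i<j<l$ in $\{1,\dots,k\}$, are there points $(\xi_i,\eta_i)\in\mathbb R^2$ such that, for every triple, the orientation determinant

$$(\xi_i\eta_j+\xi_j\eta_l+\xi_l\eta_i)-(\xi_j\eta_i+\xi_l\eta_j+\xi_i\eta_l)$$

has the prescribed sign?

The determinant is invariant under translations, so we may require all coordinates to be positive. The two bracketed expressions are disjoint forms of degree 2. The instance is therefore a strict system. Lemma 2, with $c=0$ or $c=1/(4mn)$, gives the reduction, for rational and for real weights alike.

*Membership for real weights.* Let $D$ be a common denominator, of polynomial length, of the numbers $(x_i^j-x_k^j)^2$. Put $p_{ik}^j=D(x_i^j-x_k^j)^2$. The substitution $t_j=e^{-w^j/D}$ maps $[0,\infty]$ bijectively onto $[0,1]$, and

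$$s_w(x_i,x_k)=\prod_j t_j^{\,p_{ik}^j},\qquad\text{with }0^0=1.$$

By repeated squaring, polynomially many auxiliary unknowns and quadratic equations define all these similarities $s_{ik}$. With $S_i=\sum_{k\ne i}s_{ik}$, the prediction $\bar y_i$ is defined by

$$\Big(S_i>0\ \wedge\ S_i\bar y_i=\sum_{k\ne i}s_{ik}y_k\Big)\ \vee\ \big(S_i=0\ \wedge\ \bar y_i=y_0\big).$$

The indicator $\chi_j$ of $j\in J(w)$ is defined by $(t_j=1\wedge\chi_j=0)\vee(t_j<1\wedge\chi_j=1)$. Hence the existence of $w\in[0,\infty]^m$ with $AMSE(w,c)\le R$ is expressed by an existential sentence of polynomial length. The same is true of each of the following statements:

(A) some $w\in[0,\infty]^m$ has $AMSE(w,c)<R$;

(B) some $w\in\{0,\infty\}^m$ has $AMSE(w,c)\le R$.

*Membership for rational weights.* It suffices to show that Problem 1 has a positive answer if and only if (A) or (B) holds.

Clearly (B) suffices. If (A) holds, keep the zero and infinite weights fixed. The $AMSE$ is continuous in the remaining weights as long as they stay positive and finite, so they can be replaced by nearby rationals.

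Conversely, suppose that a rational $w$ has $AMSE(w,c)\le R$. If the inequality is strict, (A) holds, so assume equality. Let $K$ be a common denominator of the finite numbers among $\sum_jw^j(x_i^j-x_k^j)^2$, and let $\gamma=e^{-1/K}$. Every similarity is either zero or a nonnegative integer power of γ. Replacing γ by an indeterminate turns the $MSE$ into a rational function Φ with rational coefficients. Its denominators are products of nonempty sums of powers of the indeterminate, so they are positive on $(0,1]$.

The number $\Phi(\gamma)=R-c|J(w)|$ is rational, whereas γ is transcendental, by Hermite's theorem that $e$ is. Hence Φ is constant. Let $w^\circ$ be obtained from $w$ by setting all finite weights to zero. This turns every positive similarity into 1 and leaves the zero similarities unchanged. Thus

$$MSE(w^\circ)=\Phi(1)=\Phi(\gamma)=MSE(w).$$

Since $J(w^\circ)\subseteq J(w)$, statement (B) holds. □

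**Proof of Proposition 1:**

For $L\ge1$, consider the strict system in the variables $\omega,f,f',p_0,q_0,\dots,p_L,q_L$ given by

$$\omega>2p_0,\qquad\omega>2q_0,$$
$$p_iq_i>\omega p_{i+1},\qquad p_iq_i>\omega q_{i+1}\qquad(0\le i<L),$$
$$f>f',\qquad \omega f'+p_Lf'>\omega f.$$

It has a solution: take $\omega=f'=1$, choose the $p_i$ and $q_i$ successively small enough, and take $f$ slightly above 1. In any solution, induction gives $p_i/\omega<2^{-2^i}$ and $q_i/\omega<2^{-2^i}$. Hence $1<f/f'<1+2^{-2^L}$.

Apply Lemma 2 with $c=0$. It yields a binary database with $L\le m\le n=O(L)$ for which (i) holds. If $w$ is rational and $MSE(w)\le R$, then Lemma 2(ii) shows that $w^f$ and $w^{f'}$ are finite and that

$$0<w^{f'}-w^f<2^{-2^L}.$$

The product of their denominators therefore exceeds $2^{2^L}$, so one denominator has more than $2^{L-1}$ binary digits. Since $n=O(L)$, this proves (ii). □

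**Proof of Theorem 2:**

The problem ETR-INV asks whether a system of equations of the types $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution in $[\frac12,2]^k$. It is ∃ℝ-complete (Abrahamsen, Adamaszek, and Miltzow, 2022). We may replace $\xi_i\xi_i=1$ by $\xi_i=1$. We may also assume that $l\notin\{i,j\}$ in each sum, since otherwise the system is visibly unsolvable.

Let $V=\{\omega,\omega'\}\cup\{v_i,\sigma_i,\sigma'_i\}_{i\le k}$. Translate the three types of equations into

$$v_i=\omega,\qquad v_i+v_j=v_l,\qquad v_iv_j=\omega\omega',$$

and add

$$\omega=\omega',\qquad v_i+\sigma_i=2\omega,\qquad 2v_i=\omega+\sigma_i'\qquad(i\le k).$$

Each equation $F=G$ is between disjoint forms. Apply the construction to the tests $(F,G,\frac12)$ and $(G,F,\frac12)$ for each equation, together with $(0,u_j,0)$ for each $j\in V$.

Suppose that ξ is a solution. Put $u_j=0$ outside $V$, and

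$$\omega=\omega'=\delta,\quad v_i=\delta\xi_i,\quad\sigma_i=\delta(2-\xi_i)+\delta^2,\quad\sigma_i'=\delta(2\xi_i-1)+\delta^2.$$

As $\delta\to0$, we have $F/G\to1$ in every equation. By Lemma 1(c) all errors tend to zero, so $\mu(B)=0$.

Conversely, suppose that $SSE\to0$ along a sequence of weight vectors. Once $SSE<1/4$, the tests $(0,u_j,0)$ and Lemma 1(a) imply that $u_j>0$ on $V$. For an equation $F=G$, put $r=|F-G|/(F+G)$. By Lemma 1(a), one of its two probes has prediction at least $\min\{\frac34,\frac{1+r}2\}$, and hence error at least $\min\{\frac14,\frac r2\}$. Thus $r\to0$, that is, $F/G\to1$.

The added equations now give $\omega'/\omega\to1$, $\limsup v_i/\omega\le2$ and $\liminf v_i/\omega\ge\frac12$. Along a subsequence, $(v_i/\omega)_i$ converges to some $\xi\in[\frac12,2]^k$. Passing to the limit in the translated equations shows that ξ is a solution.

Finally, a number between $\mu(B)$ and $\rho\,\mu(B)$ is zero exactly when $\mu(B)$ is. □

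**Proof of Proposition 2:**

Let $K=\lceil4n/\varepsilon\rceil$. The *pattern* of $w$ records which weights are zero, which are positive and finite, and which are infinite. Given a pattern, let $C_i$ be the set of cases $k\ne i$ that agree with $i$ on all variables of infinite weight. For $k\in C_i$, let $d_{ik}(w)=-\ln s_w(x_i,x_k)$. This is a linear function of the finite weights.

Call $w$ and $w'$ *equivalent* if they have the same pattern and give the same sign (positive, zero or negative) to each expression

$$d_{il}-d_{ik}-q/K,\qquad i\le n,\quad k,l\in C_i,\quad q\in\{0,1,\dots,K^2\}.\tag{3}$$

We claim that equivalent vectors have $AMSE$ values within $\varepsilon/2$ of each other. Their costs are equal, and so are their predictions for any case with $C_i=\emptyset$. For any other $i$, the signs at $q=0$ show that some $k\in C_i$ minimizes $d_{ik}$ under both vectors. For $l\in C_i$, put

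$$\pi_l=e^{-(d_{il}(w)-d_{ik}(w))},$$

and define $\pi'_l$ in the same way from $w'$. The two differences of distances are nonnegative, and are either both at least $K$ or within $1/K$ of each other. Hence $|\pi_l-\pi'_l|\le1/K$. Since $\sum_l\pi_l(y_l-\bar y_i)=0$ and $\sum_l\pi'_l\ge1$,

$$|\bar y'_i-\bar y_i|=\frac{\big|\sum_l(\pi'_l-\pi_l)(y_l-\bar y_i)\big|}{\sum_l\pi'_l}\le\frac nK\le\frac\varepsilon4.$$

All errors lie in $[-1,1]$, so the squared errors differ by at most $\varepsilon/2$. This proves the claim.

(i) For each triple $(i,k,l)$, at most two values of $q$ determine all the signs in (3). An equivalence class is therefore defined, within its pattern, by at most $m+2n^3$ linear equations and strict inequalities of polynomial length. A feasible system of this kind has a rational solution of polynomial length, and one can be found in polynomial time (Schrijver, 1986). Choose such a representative for each class. There are finitely many classes, so by the claim one representative is $\varepsilon/2$-optimal.

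The $AMSE$ of a rational vector can be computed to within $\varepsilon/4$ in polynomial time. Indeed, each prediction is a ratio whose denominator $\sum_l\pi_l$ is at least 1, so it suffices to approximate the numbers $\pi_l\in[0,1]$ to polynomially many binary places. A verifier accepts a proposed vector if this estimate is at most $R+3\varepsilon/4$. If the infimum is at most $R$, the $\varepsilon/2$-optimal representative is accepted. If the infimum exceeds $R+\varepsilon$, no vector is accepted.

(ii) There are $3^m$ patterns. For each of them, (3) consists of $H\le n^3(K^2+1)$ affine functions in at most $m$ dimensions. By the standard bound for hyperplane arrangements, these realize at most $(2H+1)^m$ sign vectors. They can be listed by adding one function at a time, and testing each of its three signs by linear programming. We thus obtain all representatives within the stated time. The one with the lowest estimate has $AMSE$ within $\varepsilon/2+2(\varepsilon/4)$ of the infimum. Running the verifier on all representatives solves Problem 2. □

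**Proof of Theorem 3:**

We reduce from CLIQUE, which asks whether a simple graph on $\{1,\dots,N\}$ has $k$ pairwise adjacent vertices, where $2\le k\le N$. This problem is NP-hard and W[1]-hard with parameter $k$. Under ETH it has no algorithm with running time $f(k)N^{o(k)}$ (Chen et al., 2006).

Use the $m=2k+1$ variables $0,1,1',\dots,k,k'$. Number the pairs $i<j$ in $\{1,\dots,k\}$ by $\tau=1,\dots,\binom k2$. For each pair include the following cases, with all unspecified coordinates equal to zero:

- a probe with $x^0=2\tau$ and outcome 0;
- for each $(a,b)\in\{1,\dots,N\}^2$, two identical anchors with $x^0=2\tau$ and
$$(x^i,x^{i'},x^j,x^{j'})=(a,\,N+1-a,\,b,\,N+1-b),$$
whose outcome is 0 if $a$ and $b$ are adjacent and 1 otherwise;
- two decoys with $x^0=2\tau+1$ and outcome 1.

Then $n=\binom k2(2N^2+3)$, and all predictors lie in $\{0,\dots,n\}$. The similarity of a probe to its anchor $(a,b)$ is $\varphi_i(a)\varphi_j(b)$, where

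$$\varphi_i(a)=\exp\big(-w^ia^2-w^{i'}(N+1-a)^2\big).$$

Suppose that $a_1,\dots,a_k$ form a clique. Set $w^0=\infty$, $w^i=\lambda(N+1-a_i)$ and $w^{i'}=\lambda a_i$. Then

$$\frac{\varphi_i(a)}{\varphi_i(a_i)}=e^{-\lambda(N+1)(a-a_i)^2}.$$

As $\lambda\to\infty$, the prediction for each probe therefore tends to the outcome of its anchor $(a_i,a_j)$, which is 0. Every other case has a twin, and its similarity to each case with a different outcome tends to zero. Hence $\mu(B)=0$.

Now suppose that there is no clique, and fix any $w$. Choose $a_i$ to maximize $\varphi_i$. For some $i<j$, the vertices $a_i$ and $a_j$ are equal or nonadjacent. Consider the probe of this pair. Among its own anchors, $(a_i,a_j)$ is a most similar one, and it has outcome 1. Every remaining case differs from the probe by at least 1 in $x^0$, so its similarity is at most $e^{-w^0}$. The decoys of the pair attain this bound, and they also have outcome 1.

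Thus some case most similar to the probe has outcome 1. The probe's prediction is then at least $1/n$, or it equals $y_0\ge1/2$. In either event $MSE(w)\ge n^{-3}$.

The reduction takes polynomial time, with $m=2k+1$ and $n=O(N^4)$. All three claims follow. □

## References

[1] Abrahamsen, M., A. Adamaszek, and T. Miltzow (2022), "The Art Gallery Problem is ∃ℝ-complete", *Journal of the ACM*, **69**. arXiv:1704.06969, Definition 5 and Theorem 7.

[2] Abrahamsen, M., L. Kleist, and T. Miltzow (2021), "Training Neural Networks is ∃ℝ-complete", arXiv:2102.09798.

[3] Aragones, E., I. Gilboa, A. Postlewaite, and D. Schmeidler (2005), "Fact-Free Learning", *American Economic Review*, **95**: 1355-1368.

[4] Argenziano, R. and I. Gilboa (2018), "Second-Order Induction: Uniqueness and Complexity", working paper, August 2018.

[5] Argenziano, R. and I. Gilboa (2019), "Second-Order Induction in Prediction Problems", *Proceedings of the National Academy of Sciences*, **116**: 10323-10328.

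[6] Bertschinger, D., C. Hertrich, P. Jungeblut, T. Miltzow, and S. Weber (2023), "Training Fully Connected Neural Networks is ∃ℝ-Complete", arXiv:2204.01368.

[7] Canny, J. (1988), "Some Algebraic and Geometric Computations in PSPACE", *Proceedings of the 20th ACM Symposium on Theory of Computing*: 460-467.

[8] Chen, J., X. Huang, I. A. Kanj, and G. Xia (2006), "Strong Computational Lower Bounds via Parameterized Complexity", *Journal of Computer and System Sciences*, **72**: 1346-1367.

[9] Eilat, R. (2007), "Computational Tractability of Searching for Optimal Regularities", working paper, as reported in [4].

[10] Froese, V., C. Hertrich, and R. Niedermeier (2022), "The Computational Complexity of ReLU Network Training Parameterized by Data Dimensionality", arXiv:2105.08675.

[11] Gilboa, I., O. Lieberman, and D. Schmeidler (2006), "Empirical Similarity", *Review of Economics and Statistics*, **88**: 433-444.

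[12] Goodman, J. E., R. Pollack, and B. Sturmfels (1989), "Coordinate Representation of Order Types Requires Exponential Storage", *Proceedings of the 21st ACM Symposium on Theory of Computing*: 405-410.

[13] Hankala, T., M. Hannula, J. Kontinen, and J. Virtema (2023), "Complexity of Neural Network Training and ETR: Extensions with Effectively Continuous Functions", arXiv:2305.11833.

[14] Matoušek, J. (2014), "Intersection Graphs of Segments and ∃ℝ", arXiv:1406.2636.

[15] Medin, D. L. and M. M. Schaffer (1978), "Context Theory of Classification Learning", *Psychological Review*, **85**: 207-238.

[16] Meiburg, A. (2026), "∃ℝ ⊆ CH", arXiv:2610.10514.

[17] Mnëv, N. E. (1988), "The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties", *Lecture Notes in Mathematics*, **1346**: 527-543.

[18] Nadaraya, E. A. (1964), "On Estimating Regression", *Theory of Probability and its Applications*, **9**: 141-142.

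[19] OpenAI (2026), "Existential–Universal Real Sentences in the Counting Hierarchy", preprint, github.com/openai/math.

[20] Schaefer, M., J. Cardinal, and T. Miltzow (2024), "The Existential Theory of the Reals as a Complexity Class: A Compendium", arXiv:2407.18006.

[21] Schaefer, M. and D. Štefankovič (2017), "Fixed Points, Nash Equilibria, and the Existential Theory of the Reals", *Theory of Computing Systems*, **60**: 172-193.

[22] Schrijver, A. (1986), *Theory of Linear and Integer Programming*. Chichester: Wiley.

[23] Sharma, D. (2026), "Computational Complexity of Data-Driven Configuration for Integer Programming, Clustering, and Learning Algorithms", arXiv:2611.41887.

[24] Shor, P. W. (1991), "Stretchability of Pseudolines is NP-hard", in *Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift*, American Mathematical Society: 531-554.

[25] Watson, G. S. (1964), "Smooth Regression Analysis", *Sankhyā, Series A*, **26**: 359-372.
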